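\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\newcommand{\M}{{\rm M}}
\newcommand{\T}{\mathcal T}
\newcommand{\bT}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\sS}{\mathsf S}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\vol}{\eta_{\rm VOL}}
\newcommand{\con}{\eta_{\rm CON}}

\title{Two-sided a posteriori error control at noncritical points of an optimal control problem governed by the von K\'arm\'an equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

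\begin{document}
\maketitle

\begin{abstract}
\noindent A box-constrained distributed control problem for a clamped von K\'arm\'an plate is approximated with Morley elements and piecewise constant controls on shape-regular meshes. A residual estimator, completed by auxiliary Morley solves for the biharmonic equation, is shown to be reliable for all discrete approximations near a stationary point if and only if that point is noncritical. This condition is weaker than regularity of the state combined with second-order sufficiency, and it admits singular states. The estimator is globally efficient up to data oscillation alone. For almost all loads and targets, and on bounded sets of approximations, it controls the distance (truncated at one) to the set of stationary points, with no assumption of closeness or of a fine mesh. Finally, D\"orfler marking with a small bulk parameter and a cap on the largest triangle yields the best possible rate $N^{-1/2}$ in the number $N$ of triangles, provided the discrete solutions converge to a nonzero noncritical point.
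\end{abstract}

\noindent{\bf Keywords:} von K\'arm\'an equations, distributed control, Morley FEM, a posteriori error estimates, noncriticality, adaptivity

\section{Introduction}

\subsection*{Problem formulation}
A plate occupies a bounded polygonal Lipschitz domain $\Omega\subset\mathbb R^2$, and a control load acts on a polygonal subdomain $\omega\subset\Omega$. Fix $\alpha>0$, real numbers $u_a<u_b$, a load $f\in L^2(\Omega)$ and a target $\Psi_d=(\psi_{d,1},\psi_{d,2})\in L^2(\Omega)^2$. The problem reads
\begin{subequations}\label{ocp}
\begin{align}
&\text{minimise }\ \tfrac12\|\Psi-\Psi_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\omega)}^2\ \text{ over }\ \Psi=(\psi_1,\psi_2)\in H^2_0(\Omega)^2,\ u_a\le u\le u_b,\\
&\text{subject to }\ \Delta^2\psi_1=[\psi_1,\psi_2]+f+\C u,\qquad \Delta^2\psi_2=-\tfrac12[\psi_1,\psi_1].
\end{align}
\end{subequations}
The operator $\C$ extends by zero from $\omega$ to $\Omega$, and $[v,w]=\cof(D^2v):D^2w$.

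\subsection*{Motivation}
The {\bf a posteriori analysis} of \eqref{ocp} is due to Chowdhury, Dond, Nataraj and Shylaja \cite{CDNS}, after the a priori analysis in \cite{CNS}. Their reliability result \cite[Theorem 4.1]{CDNS} is proved for a regular state, under a second-order sufficient condition, and on sufficiently fine meshes. Their efficiency bound \cite[Theorem 5.1]{CDNS} contains three approximation errors of the exact adjoint variable besides the error and the data oscillation. One of them is the maximum-norm error of its piecewise constant approximation. These terms stem from a contribution to the estimator that is not a residual. The convergence of the adaptive algorithm is left open there.

For {\bf other nonlinear control problems}, the estimates in \cite{AFOQ,FJ} likewise rest on an invertible linearised state equation and on second-order or growth conditions. Optimality conditions for second-order semilinear equations with singular linearisations are studied in \cite{Vex}. For the von K\'arm\'an equations without control, a posteriori bounds and optimal adaptive rates at regular solutions are established in \cite{CMN,CN}. {\bf Optimal rates for control problems} with linear state equations are proved in \cite{GY,SD} and, for Morley elements, in \cite{DNN} and the work cited there.

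In {\bf optimisation theory}, local error bounds for optimality systems are characterised by the noncriticality of multipliers \cite{IS,MS}; see \cite{KS} for error bounds in Banach spaces. The present article combines this idea with the comparison of errors and residuals for nonlinear equations \cite{Ver,CMN}, applied to the optimality system as a whole. The control-to-state map is never used.

\subsection*{Contributions}
The discretisation is that of \cite{CDNS}. Let $\eta$ denote the estimator of \cite{CDNS}, and let $\mu$ be the estimator in which its non-residual contribution is replaced by a discrete residual norm. Bounded discrete solutions satisfy $\mu\lesssim\eta$.
\begin{itemize}
\item The estimator $\mu$ is reliable for all discrete approximations near a stationary point, exact discrete solutions or not, if and only if the point is noncritical (Theorem \ref{thm:rel}). This contains \cite[Theorem 4.1]{CDNS}, and it applies to global minimisers with a singular state such as that of Example \ref{ex:sing}.
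\item For almost all $(f,\psi_{d,1})$, every stationary point is noncritical (Theorem \ref{thm:gen}). For such data, $\mu$ bounds the truncated distance to the set of stationary points on every shape-regular mesh, with a constant that depends on a bound for the approximation (Theorem \ref{thm:glob}).
\item The estimator $\mu$ is globally efficient up to data oscillation only (Theorem \ref{thm:eff}). At a nonzero stationary point, $\eta$ is efficient with no additional term on meshes whose maximal mesh-size is $O(N^{-1/2})$.
\item The adaptive algorithm driven by $\eta$, with a small bulk parameter and an added cap on the largest triangle, has the optimal rate $N^{-1/2}$ if its solutions converge to a nonzero noncritical point (Theorem \ref{thm:afem}). The initial mesh may be coarse.
\end{itemize}
The reliability constants are not explicit, and no numerical experiments are reported.

\subsection*{Organisation}
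Section \ref{sec:form} fixes the continuous and discrete optimality systems and collects tools. Section \ref{sec:nc} discusses noncriticality. Reliability and efficiency are proved in Sections \ref{sec:rel} and \ref{sec:eff}, and Section \ref{sec:afem} treats the adaptive algorithm. The Appendix proves the results on generic data and on the existence of discrete solutions.

\subsection*{Notations}
The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ denote the integral pairing and the $L^2$ norm over $\Omega$, and $\|\cdot\|_A$ is the $L^2$ norm over $A$. Derivatives and brackets are taken trianglewise, and $\tn v:=\|D^2v\|$. Operators act componentwise. The constants in $\lesssim$ and $\approx$ may depend on the data, the shape regularity, the stationary point under consideration and a stated bound $R$. They do not depend on the mesh or otherwise on the discrete functions. Numbered results of \cite{CDNS,CN} refer to the arXiv versions.

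\section{Weak and Finite Element Formulations}\label{sec:form}
This section writes the optimality system as a fixed-point equation with a compact map and recalls its discretisation.

\subsection{Weak formulation}
Set $V:=H^2_0(\Omega)$, $a(v,w):=(D^2v,D^2w)$, $\U(t):=\min\{u_b,\max\{u_a,-t/\alpha\}\}$, and
$$2B(\xi,\Phi,\Theta):=-([\xi_1,\varphi_2]+[\xi_2,\varphi_1],\theta_1)+([\xi_1,\varphi_1],\theta_2).$$
The form $([v,w],z)$ is symmetric in all three arguments on $V$ \cite{Cia}. A point $\bar X=(\bar\Psi,\bar\Theta)\in V^4$ is \emph{stationary} if, with $\bar u:=\U(\bar\theta_1)$ on $\omega$ and for all $\Phi\in V^2$,
\begin{equation}\label{kkt}
a(\bar\Psi,\Phi)+B(\bar\Psi,\bar\Psi,\Phi)=(f+\C\bar u,\varphi_1),\qquad
a(\Phi,\bar\Theta)+2B(\bar\Psi,\Phi,\bar\Theta)=(\bar\Psi-\Psi_d,\Phi).
\end{equation}
This is the optimality system of \cite{CDNS}. The state is \emph{regular} if $\xi\mapsto a(\xi,\cdot)+2B(\bar\Psi,\xi,\cdot)$ is an isomorphism from $V^2$ to its dual.

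For $X=(\psi_1,\psi_2,\theta_1,\theta_2)$ and $u\in L^2(\omega)$, define the load $g=(g^\Psi,g^\Theta)$ by
\begin{align*}
g^\Psi(X,u)&:=\big(f+\C u+[\psi_1,\psi_2],\ -\tfrac12[\psi_1,\psi_1]\big),\\
g^\Theta(X,u)&:=\Psi-\Psi_d+\big([\psi_2,\theta_1]-[\psi_1,\theta_2],\ [\psi_1,\theta_1]\big).
\end{align*}
For $q\in L^1(\Omega)$, let $Tq\in V$ solve $a(Tq,v)=(q,v)$ for all $v\in V$. The embedding $V\subset C(\bar\Omega)$ is compact, so $T:L^1(\Omega)\to V$ is compact by duality. By the symmetry above, the stationary points are the zeros of
\begin{equation}\label{F}
F(X):=X-\K(X),\qquad \K(X):=Tg(X,\U(\theta_1)).
\end{equation}
Write $\bar g:=g(\bar X,\bar u)$, so that $\bar X=T\bar g$.

\subsection{Discrete formulation}
Let $\bT$ be the set of regular triangulations of $\Omega$ that resolve $\omega$ and obey a fixed minimum angle condition. It is assumed nonempty, so it contains arbitrarily fine meshes. For $\T\in\bT$, let $N:=\#\T$, $h_\T|_K:=h_K:=\operatorname{diam}K$ and $h:=\max_K h_K$. Let $\Pi_k$ be the $L^2$ projection onto piecewise polynomials of degree at most $k$.

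The Morley space $V_\M$ consists of the piecewise quadratics whose jumps vanish at the vertices and whose gradient jumps vanish at the edge midpoints. On boundary edges, the jump means the trace. For $q\in L^1(\Omega)$, let $T_\M q\in V_\M$ solve $a(T_\M q,v_\M)=(q,v_\M)$ for all $v_\M\in V_\M$.

A \emph{discrete pair} $(X_\M,u_h)$ consists of any $X_\M=(\Psi_\M,\Theta_\M)\in V_\M^4$ and any piecewise constant $u_h:\omega\to[u_a,u_b]$. It is a \emph{discrete solution} if, for all $\Phi_\M\in V_\M^2$,
\begin{subequations}\label{dkkt}
\begin{align}
a(\Psi_\M,\Phi_\M)+B(\Psi_\M,\Psi_\M,\Phi_\M)&=(f+\C u_h,\varphi_{\M,1}),\label{dst}\\
a(\Phi_\M,\Theta_\M)+2B(\Psi_\M,\Phi_\M,\Theta_\M)&=(\Psi_\M-\Psi_d,\Phi_\M),\label{dad}\\
u_h&=\U(\Pi_0\theta_{\M,1}).\label{dco}
\end{align}
\end{subequations}
This is the discrete system of \cite{CDNS}, with its variational inequality written as \eqref{dco}. The load and the error of a discrete pair are
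$$g_\M:=g(X_\M,u_h),\qquad e=e(\bar X):=\tn{\bar X-X_\M}+\|\bar u-u_h\|_\omega .$$

\subsection{Auxiliary results}
For $v_\M\in V_\M$, $\mathcal M\subset\T$ and unit edge tangents $\tau_E$, put
$$j^2(v_\M;\mathcal M):=\sum_{K\in\mathcal M}\sum_{E\subset\partial K}h_E\|[D^2v_\M]_E\tau_E\|_E^2,\qquad j(v_\M):=j(v_\M;\T).$$

\begin{lem}[Interpolation and companion operators {\cite[Lemmas 2.2, 2.3, 2.5]{CN}}]\label{lem:J}
There are linear maps $I_\M:V\to V_\M$ and $J:V_\M\to V$ with the following properties for $v\in V$ and $v_\M\in V_\M$.
\begin{itemize}
\item[(a)] $D^2I_\M v=\Pi_0D^2v$ and $\|h_\T^{-2}(1-I_\M)v\|\lesssim\tn{(1-I_\M)v}\le\tn v$.
\item[(b)] $I_\M Jv_\M=v_\M$, $\Pi_0(1-J)v_\M=0$ and $\Pi_0D^2(1-J)v_\M=0$.
\item[(c)] $h_K^{-2}\|(1-J)v_\M\|_K+\|D^2(1-J)v_\M\|_K\lesssim j(v_\M;\T(K))$, where $\T(K)$ is the set of triangles that touch $K$. Moreover, $j(v_\M)\approx\min_{w\in V}\tn{v_\M-w}$.
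\item[(d)] $\|v+v_\M\|_{L^\infty}\lesssim\tn{v+v_\M}$.
\end{itemize}
\end{lem}
\noindent Parts (a) and (c), with the scaled Sobolev inequality $\|w\|_{L^\infty(K)}\lesssim h_K^{-1}\|w\|_K+h_K\|D^2w\|_K$, imply
\begin{equation}\label{Jinf}
\tn{Jv_\M-v}\lesssim\tn{v_\M-v},\qquad \|(1-I_\M)v\|_{L^\infty}\lesssim h\tn v,\qquad \|(1-J)v_\M\|_{L^\infty}\lesssim h\,j(v_\M).
\end{equation}

\begin{lem}[Bounds for the load]\label{lem:g}
If $X,Y\in(V+V_\M)^4$ and a discrete pair satisfy $\tn X,\tn Y,\tn{X_\M}\le R$, then
$$(a)\ \ \|g(X,u)-g(Y,v)\|_{L^1}\lesssim\tn{X-Y}+\|u-v\|_\omega,\qquad (b)\ \ \|h_\T^2g_\M\|\lesssim h.$$
In particular, $\K$ is Lipschitz on bounded subsets of $V^4$ and maps them to relatively compact sets.
\end{lem}
\begin{proof}
Part (a) follows from $\|[v,w]\|_{L^1}\le\tn v\,\tn w$ and Lemma \ref{lem:J}(d). A bracket of two Morley functions is constant on $K$, so $h_K^2\|[v_\M,w_\M]\|_K\lesssim h_K\|D^2v_\M\|_K\|D^2w_\M\|_K$. The other terms of $g_\M$ are bounded in $L^2$, which proves (b). The last assertion follows from (a), the Lipschitz continuity of $\U$ and the compactness of $T$.
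\end{proof}

The next lemma is needed only for Theorem \ref{thm:eff}(b) and Section \ref{sec:afem}.

\begin{lem}[Regularity]\label{lem:reg}
Every stationary point satisfies $\bar g\in L^2(\Omega)^4$ and $\bar X\in W^{3,4/3}(\Omega)^4\subset W^{1,\infty}(\Omega)^4$.
\end{lem}
\begin{proof}
There is $\gamma>1/2$ such that $T$ maps $H^{-1}$ to $H^{2+\gamma}\subset W^{2,4}$, and every solution of the state equations lies in $H^{2+\gamma}$; see \cite{BR} and \cite[Theorem 2.1]{CN}. Hence $\bar g^\Theta\in L^{4/3}\subset H^{-1}$, then $\bar\Theta\in W^{2,4}$, and finally $\bar g\in L^2$.

For $q\in L^2$, the corner expansion \cite{BR,Gri} writes $Tq$ as an $H^3$ function plus finitely many cut-off corner functions $r^{1+z}(\log r)^i\phi$, with a smooth angular factor $\phi$ and $\operatorname{Re}z>1/2$. Their third derivatives lie in $L^{4/3}$ because $\frac43(2-\operatorname{Re}z)<2$.
\end{proof}

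\section{Noncritical stationary points}\label{sec:nc}
This section introduces the hypothesis that replaces regularity and second-order sufficiency. Let $\U'(t;s):=\lim_{\epsilon\downarrow0}(\U(t+\epsilon s)-\U(t))/\epsilon$. Its value is either $0$ or $-s/\alpha$.

\begin{defn}
A stationary point $\bar X$ is \emph{noncritical} if $Y=(\xi,\rho)=0$ is the only element of $V^4$ that satisfies, with $v:=\U'(\bar\theta_1;\rho_1)$ on $\omega$ and for all $\Phi\in V^2$,
\begin{equation}\label{lin}
a(\xi,\Phi)+2B(\bar\Psi,\xi,\Phi)=(\C v,\varphi_1),\qquad
a(\Phi,\rho)+2B(\bar\Psi,\Phi,\rho)+2B(\xi,\Phi,\bar\Theta)=(\xi,\Phi).
\end{equation}
\end{defn}

The term is borrowed from \cite{IS,MS}. Here the multiplier component $\rho$ must vanish too, since the adjoint error is to be controlled. The next lemma is the counterpart of the error bounds in those works.

\begin{lem}[Local error bound]\label{lem:eb}
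A stationary point $\bar X$ is noncritical if and only if $\tn{X-\bar X}\lesssim\tn{F(X)}$ for all $X$ in a neighbourhood of $\bar X$ in $V^4$.
\end{lem}
\begin{proof}
For $0<t\le1$, write
\begin{equation}\label{Ft}
F_t(Y):=t^{-1}F(\bar X+tY)=Y-TG_t(Y),\qquad G_t(Y):=t^{-1}\big(g(\bar X+tY,\U(\bar\theta_1+t\rho_1))-\bar g\big).
\end{equation}
Apart from the quotient $(\U(\bar\theta_1+t\rho_1)-\U(\bar\theta_1))/t$, the map $G_t(Y)$ is polynomial in $(t,Y)$. The quotient is Lipschitz in $\rho_1\in L^2(\omega)$ uniformly in $t$. By dominated convergence, it tends to $\U'(\bar\theta_1;\rho_1)$ in $L^2(\omega)$ as $t\downarrow0$. Thus $G$ extends to a continuous map $[0,1]\times V^4\to L^1(\Omega)^4$ that is bounded on bounded sets. The equation $F_0(Y)=0$ is \eqref{lin}.

If the error bound holds, the limit $t\downarrow0$ gives $\tn Y\lesssim\tn{F_0(Y)}$, so $\bar X$ is noncritical. If it fails, there are $t_n\downarrow0$ and $\tn{Y_n}=1$ with $Y_n-TG_{t_n}(Y_n)\to0$. Since $T$ is compact, a subsequence of $(Y_n)$ converges strongly. Its limit has norm one and solves $F_0(Y)=0$.
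\end{proof}

Test the first equation of \eqref{lin} with $\rho$ and the second with $\xi$. Since $v\rho_1=-\alpha v^2$, every solution of \eqref{lin} satisfies
\begin{equation}\label{id}
\mathcal H(\xi,v):=\|\xi\|^2+\alpha\|v\|_\omega^2-2B(\xi,\xi,\bar\Theta)=0 .
\end{equation}
The critical cone $C_{\bar u}$ consists of the $v\in L^2(\omega)$ with $v\ge0$ where $\bar u=u_a$, $v\le0$ where $\bar u=u_b$, and $v=0$ where $\bar\theta_1+\alpha\bar u\ne0$. At a regular state, the \emph{second-order sufficient condition} asks that $\mathcal H(\xi,v)>0$ whenever $v\in C_{\bar u}\setminus\{0\}$ and $\xi$ solves the first equation of \eqref{lin}.

\begin{lem}[The classical hypotheses]\label{lem:ssc}
A stationary point that has a regular state and satisfies the second-order sufficient condition is noncritical.
\end{lem}
\begin{proof}
For a solution of \eqref{lin}, the function $v=\U'(\bar\theta_1;\rho_1)$ belongs to $C_{\bar u}$, so \eqref{id} forces $v=0$. Regularity gives $\xi=0$ from the first equation and then $\rho=0$ from the second.
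\end{proof}

The converse fails, even for a unique global minimiser.

\begin{example}[A noncritical minimiser with a singular state]\label{ex:sing}
Choose $w\in C_c^\infty(\Omega)$ with $[w,w]\not\equiv0$, and set $s:=-\frac12T[w,w]\neq0$. The operator $\mathcal A\chi:=T([w,T[w,\chi]]-[s,\chi])$ is compact and self-adjoint on $V$, and
$$a(\mathcal A\chi,\chi)=\tn{T[w,\chi]}^2+(\cof(D^2s)\nabla\chi,\nabla\chi).$$
The function $\Delta s$ is smooth in $\Omega$, nonzero and of mean zero. Hence, say, $s_{yy}<0$ on some ball. Take a smooth $\phi\ne0$ supported in that ball and put $\chi_k:=k^{-1}\phi\sin(kx)$. By symmetry of the bracket form, $\tn{T[w,\chi_k]}\lesssim\|\chi_k\|\to0$. Therefore $a(\mathcal A\chi_k,\chi_k)\to\frac12(s_{yy},\phi^2)<0$, and $\mathcal A$ has an eigenfunction $\chi$ with a negative eigenvalue $-t^{-2}$.

The state $\bar\Psi:=(tw,t^2s)$ is not regular, because $(\chi,-tT[w,\chi])$ lies in the kernel of its linearisation. Let $\omega=\Omega$, $u_a<0<u_b$, $f:=\Delta^2\bar\psi_1-[\bar\psi_1,\bar\psi_2]$ and $\Psi_d:=\bar\Psi$. Then $\bar\Psi$ with $\bar u=0$ is the only feasible pair of cost zero, and $(\bar\Psi,0)$ is stationary. In \eqref{lin} one has $v=-\rho_1/\alpha$, so \eqref{id} gives $\xi=0$ and $\rho_1=0$. The equation for $\rho_2$ reduces to $\Delta^2\rho_2=0$. Hence the point is noncritical.
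\end{example}

Let $(\phi_i)$ be an $L^2$-orthonormal basis of eigenfunctions of $\Delta^2$ in $V$. A property holds for \emph{almost all} $(f,\psi_{d,1})$ if it holds with probability one whenever $f=\sum s_i\phi_i$ and $\psi_{d,1}=\sum t_i\phi_i$, where the $s_i,t_i$ are independent random variables with Lebesgue densities and $\sum(s_i^2+t_i^2)<\infty$ almost surely. Such a law can be concentrated in any ball, so the property then holds on a dense subset of $L^2(\Omega)^2$. The next theorem is proved in the Appendix.

\begin{thm}[Generic noncriticality]\label{thm:gen}
Fix $\omega,\alpha,u_a,u_b$ and $\psi_{d,2}$. For almost all $(f,\psi_{d,1})$, every stationary point is noncritical.
\end{thm}

\section{Reliability Analysis}\label{sec:rel}
The two main theorems are stated first and proved at the end of the section. For a discrete pair, define
\begin{gather*}
\vol:=\|h_\T^2g_\M\|,\qquad j:=j(X_\M),\qquad \con:=\|\U(\theta_{\M,1})-u_h\|_\omega,\\
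\eta_{\rm P}^2:=\sum_{(i,k)\in\{(1,1),(1,2),(2,1)\}}\|D^2\psi_{\M,i}\,(1-\Pi_0)\theta_{\M,k}\|^2,\qquad
\zeta:=\tn{X_\M-T_\M g_\M},
\end{gather*}
and
\begin{equation}\label{est}
\eta^2:=\vol^2+j^2+\con^2+\eta_{\rm P}^2,\qquad \mu^2:=\vol^2+j^2+\con^2+\zeta^2 .
\end{equation}
The quantity $\eta$ is the estimator of \cite{CDNS}, with the edge terms (boundary edges included) collected trianglewise. For a discrete solution, the state components of $X_\M-T_\M g_\M$ vanish. The computation of $\zeta$ then takes two linear solves with the Morley stiffness matrix of $\Delta^2$.

\begin{thm}[\bf Characterisation of reliability]\label{thm:rel}
For a stationary point $\bar X$, the following are equivalent.
\begin{itemize}
\item[(a)] $\bar X$ is noncritical.
\item[(b)] There are $\varepsilon,C_{\rm rel}>0$ such that, for every $\T\in\bT$ and every discrete pair with $e(\bar X)\le\varepsilon$,
$$\tn{\bar X-X_\M}+\|\bar u-u_h\|_\omega\le C_{\rm rel}\,\mu .$$
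\end{itemize}
In this case, discrete solutions with $e\le\varepsilon$ also satisfy $e\lesssim\eta$.
\end{thm}

Let $e_*$ be the infimum of $e(\bar X)$ over all stationary points, with $\inf\emptyset=\infty$.

\begin{thm}[\bf Reliability without closeness]\label{thm:glob}
Let $R>0$, and suppose that every stationary point with $\tn{\bar X}\le R$ is noncritical. Then there are finitely many such points, and there is $C_R$ such that
$$\min\{1,e_*\}\le C_R\,\mu$$
for every $\T\in\bT$ and every discrete pair with $\tn{X_\M}\le R$. For discrete solutions, such a bound also holds with $\eta$. For almost all $(f,\psi_{d,1})$, the hypothesis is satisfied for every $R$.
\end{thm}

\subsection{A posteriori error analysis for the coupled system}
\begin{lem}[Estimator and residual]\label{lem:res}
Every discrete pair with $\tn{X_\M}\le R$ satisfies
$$(a)\ \ \tn{(1-J)X_\M}+\tn{F(JX_\M)}\lesssim\mu,\qquad (b)\ \ \zeta\lesssim\tn{X_\M-Tg_\M}+\vol .$$
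\end{lem}
\begin{proof}
Lemma \ref{lem:J}(c) gives $\tn{(1-J)X_\M}\lesssim j$. For $\Phi\in V^4$, the identity $a(X_\M,\Phi)=a(X_\M,I_\M\Phi)$ shows that
$$a(JX_\M-Tg_\M,\Phi)=a((J-1)X_\M,\Phi)+a(X_\M-T_\M g_\M,I_\M\Phi)+(g_\M,(I_\M-1)\Phi).$$
By Lemma \ref{lem:J}(a), $\tn{JX_\M-Tg_\M}\lesssim j+\zeta+\vol$. Lemma \ref{lem:g}(a) and the Lipschitz continuity of $\U$ yield
$$\tn{Tg_\M-\K(JX_\M)}\lesssim\tn{(1-J)X_\M}+\|u_h-\U(J\theta_{\M,1})\|_\omega\lesssim j+\con .$$
This proves (a). For $\Phi_\M\in V_\M^4$, the identity $a(X_\M,\Phi_\M)=a(X_\M,J\Phi_\M)$ gives
$$a(X_\M-T_\M g_\M,\Phi_\M)=a(X_\M-Tg_\M,J\Phi_\M)+(g_\M,(J-1)\Phi_\M).$$
Lemma \ref{lem:J}(c) now proves (b).
\end{proof}

\subsection{Consistency of the discrete adjoint equations}
\begin{lem}[Comparison of the estimators]\label{lem:cmp}
Every discrete solution with $\tn{X_\M}\le R$ satisfies $\zeta\lesssim j+\eta_{\rm P}$, and hence $\mu\lesssim\eta$.
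\end{lem}
\begin{proof}
Equation \eqref{dst} says that $\Psi_\M=T_\M g^\Psi_\M$. By \eqref{dad}, $a(\Theta_\M-T_\M g_\M^\Theta,\Phi_\M)$ is a signed sum of three terms of the form $([\psi,\varphi],\theta)-([\psi,\theta],\varphi)$. Here $(\psi,\theta)$ runs through the pairs in $\eta_{\rm P}$, and $\varphi$ is a component of $\Phi_\M$.

Since $D^2\psi$ and $[\psi,\theta]$ are piecewise constant, Lemma \ref{lem:J}(b) turns such a term into
$$([\psi,(1-J)\varphi],(1-\Pi_0)\theta)+([\psi,J\varphi],\theta)-([\psi,\theta],J\varphi).$$
The first summand is $\lesssim\eta_{\rm P}\tn\varphi$. In the other two, replace $\psi$ and $\theta$ by $J\psi$ and $J\theta$. By Lemma \ref{lem:J}(c)--(d), this changes them by $\lesssim Rj\tn\varphi$. All arguments then lie in $V$, and the two summands cancel by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rel}]
Assume (a), and let $e\le\varepsilon\le1$. Then $\tn{X_\M}\le\tn{\bar X}+1$, and $\tn{JX_\M-\bar X}\lesssim\varepsilon$ by \eqref{Jinf}. For small $\varepsilon$, Lemmas \ref{lem:eb} and \ref{lem:res}(a) give
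$$\tn{\bar X-X_\M}\lesssim\tn{F(JX_\M)}+\tn{(1-J)X_\M}\lesssim\mu .$$
The control error satisfies
\begin{equation}\label{uerr}
\|\bar u-u_h\|_\omega\le\alpha^{-1}\|\bar\theta_1-\theta_{\M,1}\|+\con ,
\end{equation}
so (b) holds. Lemma \ref{lem:cmp} gives the assertion on $\eta$.

Assume (b), and let $X\in V^4$ be so close to $\bar X$ that $\tn{X-\bar X}+\|\U(\theta_1)-\bar u\|_\omega<\varepsilon$. On meshes with $h\to0$, take $X_\M:=I_\M X$ and $u_h:=\U(\Pi_0\theta_{\M,1})$. Then $\tn{X-X_\M}\to0$ and $u_h\to\U(\theta_1)$ in $L^2(\omega)$. Hence $j,\con\to0$, and eventually $e\le\varepsilon$. Lemma \ref{lem:g} shows that $\vol\to0$ and $Tg_\M\to\K(X)$. By Lemma \ref{lem:res}(b), $\limsup\mu\lesssim\tn{F(X)}$. The limit in (b) therefore gives $\tn{X-\bar X}\lesssim\tn{F(X)}$, and Lemma \ref{lem:eb} proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:glob}]
The stationary points of norm at most $R$ form a compact set, and they are isolated by Lemma \ref{lem:eb}. Hence they are finite in number.

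If no $C_R$ exists, there are meshes and discrete pairs with $\tn{X_{\M,n}}\le R$ and $\min\{1,e_{*,n}\}>n\mu_n$. In particular $\mu_n\to0$. By Lemma \ref{lem:res}(a), the companions $X_n:=JX_{\M,n}$ satisfy $\tn{X_n-X_{\M,n}}\to0$ and $X_n-\K(X_n)\to0$. By compactness, a subsequence converges to a stationary point $\bar X$ with $\tn{\bar X}\le R$. Along it, $e_n(\bar X)\to0$ by \eqref{uerr}. Theorem \ref{thm:rel} gives $e_{*,n}\le C_{\rm rel}\mu_n$ for large $n$, a contradiction. The remaining assertions follow from Lemma \ref{lem:cmp} and Theorem \ref{thm:gen}.
\end{proof}

\begin{rem}
Statement (b) of Theorem \ref{thm:rel} covers inexact solves, and the proof of necessity uses this freedom. It is not claimed that reliability fails along the exact discrete solutions at every critical point.
\end{rem}

\section{Efficiency}\label{sec:eff}
Noncriticality plays no role in the lower bounds. The combined result is stated first. Let $\operatorname{osc}:=\|h_\T^2(1-\Pi_2)(f,\Psi_d)\|$.

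\begin{thm}[\bf Efficiency]\label{thm:eff}
Let $\bar X$ be stationary, let $\T\in\bT$, and let $(X_\M,u_h)$ be a discrete pair with $\tn{\bar X},\tn{X_\M}\le R$.
\begin{itemize}
\item[(a)] One has $\operatorname{osc}\le\mu\lesssim e+\operatorname{osc}$. In particular, if $\bar X$ is noncritical and $e\le\varepsilon$, then
$$\mu\approx\tn{\bar X-X_\M}+\|\bar u-u_h\|_\omega+\operatorname{osc}.$$
\item[(b)] If $\bar X\ne0$ and the pair is a discrete solution, then $\eta\lesssim(1+hN^{1/2})\,e$.
\end{itemize}
\end{thm}

\begin{lem}[Local efficiency of the volume term]\label{lem:vol}
For every $K\in\T$,
$$h_K^2\|g_\M\|_K\lesssim\|D^2(\bar X-X_\M)\|_K+h_K\|\bar g-g_\M\|_{L^1(K)}+h_K^2\|(1-\Pi_2)g_\M\|_K .$$
\end{lem}
\begin{proof}
This is the bubble function argument of \cite{Ver}. Let $b_K$ be the cubic bubble on $K$ with mean value one, let $q:=\Pi_2g_\M|_K$, and put $\Phi:=b_K^2q\in H^2_0(K)^4$. Since $a(X_\M,\Phi)=0$,
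$$\|q\|_K^2\lesssim(q,\Phi)=(q-g_\M,\Phi)+(g_\M-\bar g,\Phi)+a(\bar X-X_\M,\Phi).$$
The inverse estimates $\|\Phi\|_K+h_K\|\Phi\|_{L^\infty}+h_K^2\tn\Phi\lesssim\|q\|_K$ and a triangle inequality finish the proof.
\end{proof}

Let $\lambda^2:=\vol^2+\con^2+\eta_{\rm P}^2$, so that $\eta^2=j^2+\lambda^2$.

\begin{lem}[The terms other than the jumps]\label{lem:low}
A discrete solution with $\tn{X_\M}\le R$ satisfies $\|(1-\Pi_0)\Theta_\M\|_{L^\infty}+\lambda\lesssim h+h^{1/2}e$.
\end{lem}
\begin{proof}
Split $\Theta_\M=\bar\Theta+(J\Theta_\M-\bar\Theta)+(1-J)\Theta_\M$ and apply $1-\Pi_0$. In the maximum norm, the first part is $O(h)$ by Lemma \ref{lem:reg}. The second is $O(h^{1/2}e)$ by \eqref{Jinf} and $V\subset C^{0,1/2}(\bar\Omega)$. The third is $O(he)$ by \eqref{Jinf}. The resulting bound controls $\eta_{\rm P}$ and, through \eqref{dco}, also $\con$. Lemma \ref{lem:g}(b) bounds $\vol$.
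\end{proof}

The next lemma is a form of the classical saturation property of piecewise constant approximation.

\begin{lem}[Lower bound for the error]\label{lem:sat}
If $\bar X\neq0$, then $e\gtrsim N^{-1/2}$ for every $\T\in\bT$ and every discrete pair.
\end{lem}
\begin{proof}
The entries of $D^2\bar X$ have mean zero, so one of them, $p\in W^{1,1}(\Omega)$, is not constant. Let $G:=\nabla p$. Integration by parts gives $|\int_Kb_KG|=|\int_K(p-\Pi_0p)\nabla b_K|\lesssim\|(1-\Pi_0)p\|_K$. Since $b_K$ has mean one, it follows that
$$\|G\|_{L^1(K)}\le C\|(1-\Pi_0)p\|_K+C\|(1-\Pi_0)G\|_{L^1(K)}.$$
By the density of $C(\bar\Omega)$ in $L^1$, there is $\delta>0$, independent of $\T$, such that the last terms sum to at most $\frac14\|G\|_{L^1}$ over the triangles with $h_K\le\delta$.

The triangles in $\bar\Omega$ with $h_K\ge\delta$ that obey the angle condition form a compact family. On it, $\|G\|_{L^1(K)}$ and $\|(1-\Pi_0)p\|_K$ depend continuously on $K$, and the first vanishes whenever the second does. Hence these triangles satisfy
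$$\|G\|_{L^1(K)}\le C_\delta\|(1-\Pi_0)p\|_K+\tfrac{|K|}{4|\Omega|}\|G\|_{L^1}.$$
Summation over $\T$ and the Cauchy--Schwarz inequality give $\frac12\|G\|_{L^1}\lesssim N^{1/2}\|(1-\Pi_0)p\|\le N^{1/2}e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
The function $g_\M-(f,0,-\Psi_d)$ is piecewise quadratic, so $\|h_\T^2(1-\Pi_2)g_\M\|=\operatorname{osc}\le\vol$. Lemma \ref{lem:g}(a) gives $\|\bar g-g_\M\|_{L^1}\lesssim e$. Hence $\vol\lesssim e+\operatorname{osc}$ by Lemma \ref{lem:vol}, and
$$\tn{X_\M-Tg_\M}\le e+\tn{T(\bar g-g_\M)}\lesssim e .$$
Lemma \ref{lem:res}(b) now shows that $\zeta\lesssim e+\operatorname{osc}$. Finally, $j\lesssim e$ by Lemma \ref{lem:J}(c), and $\con\le\alpha^{-1}\|\bar\theta_1-\theta_{\M,1}\|+\|\bar u-u_h\|_\omega\lesssim e$. With Theorem \ref{thm:rel}, this proves (a).

For (b), Lemma \ref{lem:low} gives $\eta\lesssim e+h$, and Lemma \ref{lem:sat} gives $h\lesssim hN^{1/2}e$.
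\end{proof}

\begin{rem}
The efficiency of $\zeta$ is global, not trianglewise. Whether $\eta\lesssim e+\operatorname{osc}$ holds on all meshes is not decided here. If the adjoint equations are discretised as $\Theta_\M=T_\M g_\M^\Theta$ in place of \eqref{dad}, then $\zeta=0$. In that case Theorems \ref{thm:rel} and \ref{thm:eff}(a) apply with a purely explicit estimator $\mu$.
\end{rem}

\section{Adaptive mesh refinement}\label{sec:afem}
In this section, all meshes arise from a triangulation $\T_0$ that resolves $\omega$ by newest vertex bisection. Let $\eta(\mathcal M)$ be the part of $\eta$ associated with the triangles of $\mathcal M$. Fix $0<\vartheta<1$ and any $c_0>0$, set $n_0:=\#\T_0$, and repeat the following steps for $\ell=0,1,\dots$
\begin{itemize}
\item[] {\bf Solve and estimate.} Compute a discrete solution $(X_\ell,u_\ell)$ on $\T_\ell$ and its estimator $\eta_\ell$.
\item[] {\bf Mark.} Choose a nonempty $\mathcal M_\ell\subset\T_\ell$ of minimal cardinality with $\vartheta\eta_\ell^2\le\eta_\ell^2(\mathcal M_\ell)$. Set $n_{\ell+1}:=n_\ell+\#\mathcal M_\ell$.
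\item[] {\bf Refine.} Form the coarsest refinement in which all edges of the marked triangles are bisected. Then bisect triangles of area greater than $c_0/n_{\ell+1}$, with closure, until none is left. The result is $\T_{\ell+1}$.
\end{itemize}
In finitely many initial steps, any nonempty set may be marked; this covers coarse meshes on which no discrete solution is found. The cap on the area is absent from the algorithm of \cite{CDNS}. It is in the spirit of the expanded D\"orfler marking of \cite{BHP}.

\begin{thm}[\bf Optimal rate]\label{thm:afem}
Let $\bar X\ne0$ be a noncritical stationary point. There is $\vartheta_0>0$, depending only on $\T_0$ and $\|\bar\Theta\|_{L^\infty}$, with the following property. If $\vartheta\le\vartheta_0$ and the computed solutions satisfy $e_\ell(\bar X)\to0$, then
$$e_\ell\approx\eta_\ell\approx(\#\T_\ell)^{-1/2}\qquad\text{for all large }\ell,$$
with constants that may depend on the run but not on $\ell$. No sequence of meshes in $\bT$ gives a better rate.
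\end{thm}

The cap enforces $h_\ell\to0$. Therefore the next proposition, proved in the Appendix, provides discrete solutions with $e_\ell\to0$. It applies to Example \ref{ex:sing}.

\begin{prop}[Existence of discrete solutions]\label{prop:ex}
Let $\bar X$ be noncritical. Suppose that (i) the set $\{x\in\omega:-\bar\theta_1(x)/\alpha\in\{u_a,u_b\}\}$ has measure zero, or that (ii) the hypotheses of Lemma \ref{lem:ssc} hold. Then, for each $\varepsilon>0$, every $\T\in\bT$ with sufficiently small $h$ carries a discrete solution with $e\le\varepsilon$.
\end{prop}

The proof of Theorem \ref{thm:afem} compares the discrete solutions with a linear problem, as in \cite{GY}, and counts marked triangles as in \cite{Ste}. An additional difficulty is that the nonconformity of the discrete state enters \eqref{dad} at leading order. The comparison problem is therefore a triangular system.

\subsection{Preliminaries}
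Three properties of newest vertex bisection are used \cite{BDD,Ste,KPP}. The meshes are uniformly shape regular. The number of triangles added in any sequence of refinements is at most a constant times the total number of marked triangles. Two meshes $\T,\T'$ have a common refinement with at most $\#\T+\#\T'-\#\T_0$ triangles.

At most $2|\Omega|n_\ell/c_0$ descendants of $\T_0$ have area greater than $c_0/n_\ell$. Hence
\begin{equation}\label{count}
\#\T_\ell\approx n_\ell\to\infty,\qquad n_{\ell+1}\lesssim n_\ell,\qquad h_\ell^2\lesssim1/n_\ell .
\end{equation}

Let $\mathbb L$ be the space of symmetric $2\times2$ matrix fields with entries in $L^2(\Omega)$, and let $P_A$ be the orthogonal projection onto a closed subspace $A$. Put $H:=D^2V$, $Z:=H^\perp$ and $H_\T:=D^2V_\M$. Let $Z_\T$ consist of the piecewise constant elements of $Z$. By Lemma \ref{lem:J}(a)--(b), a piecewise constant field is orthogonal to $H$ if and only if it is orthogonal to $H_\T$. Thus $\Pi_0=P_{H_\T}+P_{Z_\T}$, which is an abstract form of the discrete Helmholtz decomposition of \cite{CGH}. The orthogonal projections $Q:=P_Z-P_{Z_\T}$ decrease under refinement, and
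\begin{equation}\label{PH}
P_{H_\T}=P_H+Q-(1-\Pi_0).
\end{equation}

For $q\in L^1(\Omega)$, let $\sS q\in\mathbb L$ be the identity matrix times the potential $\frac1{2\pi}\log|\cdot|*q$. Then $(\sS q,D^2v)=(q,v)$ for $v\in V$, that is, $P_H\sS q=D^2Tq$. By Young's inequality, $\sS$ is bounded from $L^2$ to $H^1$ and from $L^1$ to $W^{1,3/2}$. In particular, $\sS:L^1\to\mathbb L$ is compact.

\begin{lem}[Morley solutions]\label{lem:Q}
For $S\in\mathbb L$ and $q\in L^1(\Omega)$,
$$(a)\ \ \|QS\|\lesssim\|(1-\Pi_0)P_ZS\|,\qquad
(b)\ \ \|D^2T_\M q-D^2Tq-Q\sS q\|\lesssim h\|q\|_{L^1}+\|(1-\Pi_0)\sS q\| .$$
In particular, $Q\to0$ as $h\to0$, uniformly on compact subsets of $\mathbb L$.
\end{lem}
\begin{proof}
With $z:=P_ZS$, one has $QS=(1-\Pi_0)z+P_{H_\T}z$. Part (a) follows from
$$(z,D^2v_\M)=(z,D^2(1-J)v_\M)=((1-\Pi_0)z,D^2(1-J)v_\M).$$
Similarly,
$$(D^2T_\M q-\sS q,D^2v_\M)=(q,(1-J)v_\M)-((1-\Pi_0)\sS q,D^2(1-J)v_\M).$$
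With \eqref{Jinf}, this bounds $\|D^2T_\M q-P_{H_\T}\sS q\|$ by the right-hand side of (b). Identity \eqref{PH} concludes the proof.
\end{proof}

\begin{lem}[Jumps and refinement]\label{lem:jump}
Let $\widehat\T$ be a refinement of $\T$, and mark the associated objects with a hat. For $v_\M\in V_\M$, the following hold with constants that depend only on $\T_0$.
\begin{itemize}
\item[(a)] $j(v_\M)\approx\|QD^2v_\M\|$.
\item[(b)] $\|(Q-\widehat Q)D^2v_\M\|\lesssim j(v_\M;\mathcal R)$, where $\mathcal R$ is the set of triangles of $\T$ that touch a triangle of $\T\setminus\widehat\T$.
\item[(c)] $j(v_\M;\mathcal M)\lesssim\|(Q-\widehat Q)D^2v_\M\|$ if all edges of the triangles of $\mathcal M$ are bisected in $\widehat\T$.
\end{itemize}
\end{lem}
\begin{proof}
Since $D^2v_\M\perp Z_\T$,
$$\|QD^2v_\M\|=\min_{v\in V}\tn{v_\M-v},\qquad \|(Q-\widehat Q)D^2v_\M\|=\|P_{Z_{\widehat\T}}D^2v_\M\|=\min_{\hat v\in\widehat V_\M}\tn{v_\M-\hat v}.$$
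The first identity gives (a). Part (b) is from \cite{CP}: for $\hat v:=\widehat I_\M Jv_\M$, the field $D^2(\hat v-v_\M)=\widehat\Pi_0D^2(J-1)v_\M$ vanishes on $\T\cap\widehat\T$, and Lemma \ref{lem:J}(c) applies on the other triangles.

For (c), let $\T'$ be the coarsest refinement that bisects the edges in question. It bisects each edge of $\T$ at most once. For such an edge $E$, let $\phi$ be the piecewise affine hat function of $\T'$ at its midpoint. It is supported in the union $\omega_E$ of the triangles of $\T$ that contain $E$, it vanishes on the other edges of $\T$, and $\|\nabla\phi\|\lesssim1$. With suitably oriented tangents, every piecewise smooth $w$ satisfies
$$(\nabla w,\operatorname{Curl}\phi)=\sum_{E'}\int_{E'}[w]_{E'}\,\partial_\tau\phi\,{\rm d}s ,$$
where the sum runs over the edges of $\widehat\T$.

For $w=\partial_i\hat v$ with $\hat v\in\widehat V_\M$, all jumps have mean zero and the sum vanishes. For $w=\partial_iv_\M$, only the parts of $E$ contribute, and the sum has modulus $\frac12h_E|[\partial_\tau\partial_iv_\M]_E|$. Hence $h_E|[D^2v_\M]_E\tau_E|\lesssim\|D^2(v_\M-\hat v)\|_{\omega_E}$. Square, sum over $E$, and minimise over $\hat v$.
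\end{proof}

\subsection{The comparison problem}
Define a multiplication operator on $\mathbb L\times\mathbb L$ by
$$\Lambda(\Theta)(\Sigma_1,\Sigma_2):=(\theta_1\cof\Sigma_2-\theta_2\cof\Sigma_1,\ \theta_1\cof\Sigma_1),$$
so that $-2B(\Psi,\Phi,\Theta)=(\Lambda(\Theta)D^2\Psi,D^2\Phi)$. Let $\bar\Lambda:=\Lambda(\bar\Theta)$, and let $m\lesssim\|\bar\Theta\|_{L^\infty}$ be its operator norm. The fields
$$S_1:=\sS\bar g^\Psi,\qquad S_2:=\sS(\bar\Psi-\Psi_d)+\bar\Lambda D^2\bar\Psi$$
satisfy $P_HS_1=D^2\bar\Psi$ and $P_HS_2=D^2\bar\Theta$ by \eqref{kkt}. On any mesh, define
\begin{equation}\label{model}
W:=QS_1,\qquad W':=Q(S_2+\bar\Lambda W),\qquad d^2:=\|W\|^2+\|W'\|^2 .
\end{equation}

\begin{lem}[Leading part of the nonconformity]\label{lem:model}
If $\bar X\neq0$ and $e_\ell\to0$, then
$$r_\ell:=\|Q_\ell D^2X_\ell-(W_\ell,W'_\ell)\|+\lambda_\ell\le Ch_\ell+o(e_\ell).$$
\end{lem}
\begin{proof}
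Lemma \ref{lem:low} bounds $\lambda_\ell$, and $e_\ell>0$ by Lemma \ref{lem:sat}. Write $\mathsf r_\ell$ for any sequence of fields of norm at most $Ch_\ell+o(e_\ell)$. Write $\mathsf c_\ell$ for any sequence such that $\{\mathsf c_\ell/e_\ell\}$ is relatively compact in $\mathbb L\times\mathbb L$. Since $h_\ell\to0$, both $Q_\ell\mathsf c_\ell$ and $(1-\Pi_0)\mathsf c_\ell$ are of type $\mathsf r_\ell$.

\smallskip\noindent{\bf Step 1 (state).} By Lemma \ref{lem:g}(a) and the compactness of $\sS$, one has $\sS g_\ell^\Psi=S_1+\mathsf c_\ell$. Also $\|(1-\Pi_0)S_1\|\lesssim h_\ell$, because $S_1\in H^1$. Lemma \ref{lem:Q}(b) for $\Psi_\ell=T_\M g_\ell^\Psi$ gives
\begin{equation}\label{exp}
D^2\Psi_\ell=D^2\bar\Psi+W_\ell+\mathsf c_\ell+\mathsf r_\ell .
\end{equation}
An application of $Q_\ell$ shows that $Q_\ell D^2\Psi_\ell=W_\ell+\mathsf r_\ell$.

\smallskip\noindent{\bf Step 2 (adjoint).} With $U_\ell:=\Lambda(\Theta_\ell)D^2\Psi_\ell$, equation \eqref{dad} reads
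$$D^2\Theta_\ell=D^2T_\M(\Psi_\ell-\Psi_d)+P_{H_{\T_\ell}}U_\ell .$$
By Lemma \ref{lem:low}, $(1-\Pi_0)U_\ell=\Lambda((1-\Pi_0)\Theta_\ell)D^2\Psi_\ell=\mathsf r_\ell$. Treat the first summand as in Step 1 and the second with \eqref{PH}. This yields
\begin{equation}\label{exp2}
Q_\ell D^2\Theta_\ell=Q_\ell\big(\sS(\bar\Psi-\Psi_d)+U_\ell\big)+\mathsf r_\ell .
\end{equation}
Now decompose
$$U_\ell=\bar\Lambda D^2\Psi_\ell+\Lambda(J\Theta_\ell-\bar\Theta)D^2\bar\Psi+\Lambda((1-J)\Theta_\ell)D^2\bar\Psi+\Lambda(\Theta_\ell-\bar\Theta)D^2(\Psi_\ell-\bar\Psi).$$
The second term is of type $\mathsf c_\ell$, since $\tn{J\Theta_\ell-\bar\Theta}\lesssim e_\ell$ and $V\subset C(\bar\Omega)$ is compact. The third is $O(h_\ell e_\ell)$ by \eqref{Jinf}, and the fourth is $O(e_\ell^2)$. With \eqref{exp}, this gives $U_\ell=\bar\Lambda(D^2\bar\Psi+W_\ell)+\mathsf c_\ell+\mathsf r_\ell$. Substitution in \eqref{exp2} proves that $Q_\ell D^2\Theta_\ell=W'_\ell+\mathsf r_\ell$.
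\end{proof}

\begin{lem}[Approximability]\label{lem:app}
Fix $t_0>0$. For $0<t\le t_0$, there is a mesh $\T^t$ with $\#\T^t\lesssim t^{-2}$ on which $\|QS_1\|+\|QS_2\|\le t$.
\end{lem}
\begin{proof}
This is the thresholding argument of \cite{BDDP}. By Lemma \ref{lem:reg}, $z:=P_Z(S_1,S_2)=(S_1,S_2)-D^2\bar X$ lies in $W^{1,4/3}$. Hence
$$\|(1-\Pi_0)z\|_K\lesssim\nu_K:=|K|^{1/4}\|\nabla z\|_{L^{4/3}(K)}.$$
Given $0<\tau\lesssim1$, bisect triangles with $\nu_K>\tau$ until none is left. At most $C\min\{2^i,2^{-i/3}\tau^{-4/3}\}$ triangles of generation $i$ are marked, and the sum over $i$ is $O(1/\tau)$. The final mesh therefore has $O(1/\tau)$ triangles and satisfies $\|(1-\Pi_0)z\|^2\lesssim\tau$. Take $\tau$ to be a small multiple of $t^2$ and apply Lemma \ref{lem:Q}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:afem}]
{\bf Step 1 (reduction to $d_\ell$).} For large $\ell$, Theorem \ref{thm:rel} and Lemma \ref{lem:jump}(a) give $e_\ell\lesssim\eta_\ell\lesssim d_\ell+r_\ell$. After absorbing the term $o(e_\ell)$ of Lemma \ref{lem:model},
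\begin{equation}\label{red}
e_\ell+\eta_\ell\lesssim d_\ell+h_\ell,\qquad r_\ell\le Ch_\ell+o(1)\,d_\ell .
\end{equation}
By \eqref{count} and Lemma \ref{lem:sat}, it remains to prove that $n_\ell d_\ell^2$ is bounded.

Let $0<\epsilon\le1/2$ be chosen below. By \eqref{count} and \eqref{red}, there are $L$ and $\ell_0$ such that $r_\ell\le\epsilon d_\ell$ whenever $\ell\ge\ell_0$ and $n_\ell d_\ell^2\ge L$. Call such a step \emph{active}. In active steps, $\eta_\ell\approx d_\ell$ with constants that depend only on $\T_0$.

\smallskip\noindent{\bf Step 2 (effect of a refinement).} For a refinement $\widehat\T$ of $\T_\ell$, put $x:=\|(Q_\ell-\widehat Q)W_\ell\|$ and $y:=\|(Q_\ell-\widehat Q)W_\ell'\|$. Since $\widehat QQ_\ell=\widehat Q$, definition \eqref{model} gives $\widehat W=\widehat QW_\ell$ and $\widehat W'=\widehat QW'_\ell-\widehat Q\bar\Lambda(W_\ell-\widehat W)$. Consequently,
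\begin{equation}\label{pyth}
\|\widehat W\|^2=\|W_\ell\|^2-x^2,\qquad \Big|\|\widehat W'\|-(\|W'_\ell\|^2-y^2)^{1/2}\Big|\le mx .
\end{equation}
The definition of $r_\ell$ shows that
\begin{equation}\label{xy}
\Big|\|(Q_\ell-\widehat Q)D^2X_\ell\|-(x^2+y^2)^{1/2}\Big|\le r_\ell .
\end{equation}

\smallskip\noindent{\bf Step 3 (number of marked triangles).} Let $\ell$ be active. The sequence $d_\ell$ is bounded, so Lemma \ref{lem:app} applies with $t:=d_\ell/(4+2m)$. Let $\widehat\T$ be the common refinement of $\T_\ell$ and $\T^t$. Then $\|\widehat W\|\le t$ and $\|\widehat W'\|\le(1+m)t$. By \eqref{pyth},
$$d_\ell\le\|W_\ell\|+\|W_\ell'\|\le(1+m)x+y+(2+m)t,$$
and hence $d_\ell\le(4+2m)(x^2+y^2)^{1/2}$.

For $\epsilon\le1/(8+4m)$, estimate \eqref{xy} and Lemma \ref{lem:jump}(b) give $\eta_\ell\le C_1(2+m)\eta_\ell(\mathcal R)$, where $C_1$ depends only on $\T_0$. If $\vartheta\le(C_1(2+m))^{-2}$, then $\mathcal R$ satisfies the marking criterion. This determines $\vartheta_0$. By minimality,
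\begin{equation}\label{marks}
\#\mathcal M_\ell\le\#\mathcal R\lesssim\#\widehat\T-\#\T_\ell\le\#\T^t\lesssim d_\ell^{-2}.
\end{equation}

\smallskip\noindent{\bf Step 4 (contraction).} Take $\widehat\T=\T_{\ell+1}$. In an active step, the marking criterion, Lemma \ref{lem:jump}(c) and \eqref{xy} yield
$$\vartheta^{1/2}d_\ell\lesssim j(X_\ell;\mathcal M_\ell)+\lambda_\ell\lesssim(x^2+y^2)^{1/2}+\epsilon d_\ell .$$
Fix $\epsilon\le1/(8+4m)$ so small that this implies $x^2+y^2\ge\kappa d_\ell^2$, where $0<\kappa<1$ depends only on $\vartheta$ and $\T_0$. Set
$$\Gamma:=1+(1+2/\kappa)m^2,\qquad \sigma_\ell^2:=\Gamma\|W_\ell\|^2+\|W'_\ell\|^2,$$
so that $d_\ell^2\le\sigma_\ell^2\le\Gamma d_\ell^2$. In every step, \eqref{pyth} and Young's inequality give
$$\sigma_{\ell+1}^2\le\Gamma(\|W_\ell\|^2-x^2)+(1+\tfrac\kappa2)(\|W'_\ell\|^2-y^2)+(\Gamma-1)x^2\le\sigma_\ell^2+\tfrac\kappa2d_\ell^2-x^2-y^2 .$$
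Thus $\sigma_{\ell+1}^2\le2\sigma_\ell^2$ always, and $\sigma_{\ell+1}^2\le(1-\frac\kappa{2\Gamma})\sigma_\ell^2$ in active steps.

\smallskip\noindent{\bf Step 5 (conclusion).} In an active step, \eqref{marks} and Step 4 show that
$$n_{\ell+1}\sigma_{\ell+1}^2\le(1-\tfrac\kappa{2\Gamma})\,n_\ell\sigma_\ell^2+C .$$
In any other step with $\ell\ge\ell_0$, \eqref{count} gives $n_{\ell+1}\sigma_{\ell+1}^2\lesssim n_\ell\sigma_\ell^2\le\Gamma L$. By induction, $n_\ell\sigma_\ell^2$ is bounded. The optimality of the rate is Lemma \ref{lem:sat}.
\end{proof}

\begin{rem}
The proof uses the cap on the area, and nothing is claimed for D\"orfler marking without it. Diening and Storn \cite{DS} give an axiom under which optimal rates hold for every bulk parameter below one. That axiom is not examined here for \eqref{dkkt}.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem{AFOQ} A. Allendes, F. Fuica, E. Ot\'arola, D. Quero, A posteriori error estimates for semilinear optimal control problems, arXiv:1911.09628.
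\bibitem{BHP} A. Bespalov, A. Haberl, D. Praetorius, Adaptive FEM with coarse initial mesh guarantees optimal convergence rates for compactly perturbed elliptic problems, arXiv:1606.08319.
\bibitem{BDD} P. Binev, W. Dahmen, R. DeVore, Adaptive finite element methods with convergence rates, Numer. Math. 97 (2004).
\bibitem{BDDP} P. Binev, W. Dahmen, R. DeVore, P. Petrushev, Approximation classes for adaptive methods, Serdica Math. J. 28 (2002).
\bibitem{BR} H. Blum, R. Rannacher, On the boundary value problem of the biharmonic operator on domains with angular corners, Math. Methods Appl. Sci. 2 (1980), 556--581.
\bibitem{CGH} C. Carstensen, D. Gallistl, J. Hu, A discrete Helmholtz decomposition with Morley finite element functions and the optimality of adaptive finite element schemes, Comput. Math. Appl. 68 (2014).
\bibitem{CMN} C. Carstensen, G. Mallik, N. Nataraj, Nonconforming finite element discretization for semilinear problems with trilinear nonlinearity, IMA J. Numer. Anal. 41 (2021), 164--205.
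\bibitem{CN} C. Carstensen, N. Nataraj, Adaptive Morley FEM for the von K\'arm\'an equations with optimal convergence rates, SIAM J. Numer. Anal. 59 (2021), 696--719; arXiv:1908.08013.
\bibitem{CP} C. Carstensen, S. Puttkammer, How to prove the discrete reliability for nonconforming finite element methods, arXiv:1808.03535.
\bibitem{CDNS} S. Chowdhury, A. K. Dond, N. Nataraj, D. Shylaja, A posteriori error analysis for a distributed optimal control problem governed by the von K\'arm\'an equations, ESAIM: M2AN 56 (2022), 1655--1686; arXiv:2107.04804.
\bibitem{CNS} S. Chowdhury, N. Nataraj, D. Shylaja, Morley FEM for a distributed optimal control problem governed by the von K\'arm\'an equations, Comput. Methods Appl. Math., doi:10.1515/cmam-2020-0030.
\bibitem{Cia} P. G. Ciarlet, Mathematical Elasticity, Vol. II: Theory of Plates, North-Holland, 1997.
\bibitem{Dei} K. Deimling, Nonlinear Functional Analysis, Springer, 1985.
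\bibitem{DS} L. Diening, J. Storn, Optimal AFEM convergence for any bulk parameter smaller than one, arXiv:2610.39719.
\bibitem{DNN} A. K. Dond, N. Nataraj, S. Nayak, Quasi-optimality of adaptive FEM for optimal control problems involving Dirac measures governed by biharmonic equation, arXiv:2608.22528.
\bibitem{FJ} F. Fuica, N. Jork, Error estimates for an unregularized optimal control problem for the stationary Navier--Stokes equations, arXiv:2605.01633.
\bibitem{GY} W. Gong, N. Yan, Adaptive finite element method for elliptic optimal control problems: convergence and optimality, arXiv:1505.01632.
\bibitem{Gri} P. Grisvard, Singularities in Boundary Value Problems, Masson, 1992.
\bibitem{IS} A. F. Izmailov, M. V. Solodov, Newton-Type Methods for Optimization and Variational Problems, Springer, 2014.
\bibitem{KS} C. Kanzow, D. Steck, On error bounds and multiplier methods for variational problems in Banach spaces, arXiv:1807.04034.
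\bibitem{KPP} M. Karkulik, D. Pavlicek, D. Praetorius, On 2D newest vertex bisection: optimality of mesh-closure and $H^1$-stability of $L_2$-projection, Constr. Approx. 38 (2013).
\bibitem{MS} B. S. Mordukhovich, M. E. Sarabi, Critical multipliers in variational systems via second-order generalized differentiation, arXiv:1609.07199.
\bibitem{SD} T. M. Shaikh, A. K. Dond, Quasi-optimality of AFEM for distributed optimal control problems of Stokes equations: an axiomatic framework, arXiv:2307.00555.
\bibitem{Sma} S. Smale, An infinite dimensional version of Sard's theorem, Amer. J. Math. 87 (1965).
\bibitem{Ste} R. Stevenson, Optimality of a standard adaptive finite element method, Found. Comput. Math. 7 (2007).
\bibitem{Ver} R. Verf\"urth, A posteriori error estimates for nonlinear problems. Finite element discretizations of elliptic equations, Math. Comp. 62 (1994).
\bibitem{Vex} B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641.
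\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A.1\quad Generic data}
The argument follows the finite-dimensional reduction behind the Sard--Smale theorem \cite{Sma}. Since $\U$ is only Lipschitz, the area formula takes the place of Sard's theorem.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
{\bf Step 1 (elimination).} For $x=(\psi_1,\theta_1)\in V^2$, define $\mathsf X(x):=(\psi_1,\psi_2,\theta_1,\theta_2)$ by
$$\psi_2:=-\tfrac12T[\psi_1,\psi_1],\qquad \theta_2:=T(\psi_2-\psi_{d,2}+[\psi_1,\theta_1]).$$
The second and fourth components of $F(\mathsf X(x))$ vanish. The other two are
$$\mathcal F(x):=x-Tk(x)-y,\qquad y:=T(f,-\psi_{d,1}),$$
where $k:V^2\to L^1(\Omega)^2$ is Lipschitz on bounded sets and independent of $(f,\psi_{d,1})$. Stationary points have the form $\bar X=\mathsf X(\bar x)$ with $\mathcal F(\bar x)=0$.

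If $Y\ne0$ solves $F_0(Y)=0$, the second and fourth components of this equation say that $Y=\mathsf X'(\bar x)z$ with $z:=(\xi_1,\rho_1)\neq0$. Then $\mathsf X(\bar x+tz)=\bar X+tY+O(t^2)$, and \eqref{Ft} gives $\mathcal F(\bar x+tz)=o(t)$ as $t\downarrow0$. Hence $\bar X$ is noncritical as soon as
\begin{equation}\label{A1}
\tn{x-\bar x}\lesssim\tn{\mathcal F(x)}\quad\text{near }\bar x .
\end{equation}

\smallskip\noindent{\bf Step 2 (reduction).} Fix $R\in\mathbb N$. Compose $k$ with the projection onto the closed ball of radius $R+1$. This makes $k$ globally Lipschitz and does not affect \eqref{A1} for $\tn{\bar x}\le R$. Let $\pi$ be the orthogonal projection of $V^2$ onto $E:=\operatorname{span}\{\phi_1,\dots,\phi_n\}^2$, and write $x':=\pi x$ and $x'':=(1-\pi)x$. Since $T$ is compact, $n$ can be chosen so that $(1-\pi)Tk$ has Lipschitz constant at most $1/2$.

Fix $y''$. For each $x'\in E$, the equation $x''=y''+(1-\pi)Tk(x'+x'')$ has a unique solution $x''=\beta(x')$, and $\beta$ is Lipschitz. So is the map
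$$\varphi:E\to E,\qquad \varphi(x'):=x'-\pi Tk(x'+\beta(x')).$$
By Rademacher's theorem and the area formula, Lebesgue-almost every $y'\in E$ has the following property: at each point of $\varphi^{-1}(y')$, the map $\varphi$ is differentiable with an invertible derivative.

Take such a $y'$ and a zero $\bar x$ of $\mathcal F$. Then $\bar x''=\beta(\bar x')$ and $\varphi(\bar x')=y'$. The contraction property gives $\tn{x''-\beta(x')}\le2\tn{\mathcal F(x)}$. For $x$ near $\bar x$, it follows that
$$\tn{x'-\bar x'}\lesssim\tn{\varphi(x')-y'}\lesssim\tn{\pi\mathcal F(x)}+\tn{x''-\beta(x')}\lesssim\tn{\mathcal F(x)} .$$
These two bounds and the Lipschitz continuity of $\beta$ prove \eqref{A1}.

\smallskip\noindent{\bf Step 3 (probability).} Let $\mathcal Z_R$ be the set of data $(f,\psi_{d,1})$ that admit a critical stationary point of norm at most $R$. It is the projection of the set of all $(f,\psi_{d,1},\bar X,Y)$ with $F(\bar X)=0$, $F_0(Y)=0$, $\tn{\bar X}\le R$ and $\tn Y=1$. That set is Borel, since $F_0$ is a pointwise limit of difference quotients that are continuous in all variables. Hence $\mathcal Z_R$ is analytic, and thus universally measurable.

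The random variables $y'$ and $y''$ are independent, and $y'$ has a Lebesgue density on $E$. By Step 2 and Fubini's theorem, $\mathcal Z_R$ has probability zero. The union over $R\in\mathbb N$ concludes the proof.
\end{proof}

\subsection*{A.2\quad Existence of discrete solutions}
The proof uses three properties of the Leray--Schauder degree \cite{Dei}. It is invariant under compact homotopies without zeros on the boundary. A nonzero degree implies a zero. An injective map of the form identity minus a compact linear operator has degree $\pm1$ on balls about the origin.

\begin{proof}[Proof of Proposition \ref{prop:ex}]
{\bf Step 1 (the degree is nonzero).} Let $\mathcal B$ be a closed ball about $\bar X$, of radius $r$, on which the bound of Lemma \ref{lem:eb} holds. The maps $F_t$ of \eqref{Ft}, $0\le t\le1$, form a compact homotopy without zeros on $\tn Y=r$. So the degree of $F$ on $\mathcal B$ equals that of $F_0$.

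In case (i), $F_0$ is linear and injective. In case (ii), replace $v$ in \eqref{lin} by $s\,\U'(\bar\theta_1;\rho_1)$ with $0\le s\le1$. For $s>0$, one has $v\in C_{\bar u}$ and $v\rho_1=-\alpha v^2/s$, so the computation that led to \eqref{id} gives $\mathcal H(\xi,v)\le0$. Thus $v=0$ for every $s$, and regularity gives $Y=0$. For $s=0$, the map is linear. In both cases the degree is $\pm1$.

\smallskip\noindent{\bf Step 2 (a discrete map).} For $X\in V^4$, set $\K_\T(X):=J(\Psi^+,\Theta^+)$, where $\Psi^+,\Theta^+\in V_\M^2$ are defined by
$$\Psi^+:=T_\M g^\Psi\big(I_\M X,\U(\Pi_0I_\M\theta_1)\big),\qquad
D^2\Theta^+:=D^2T_\M(I_\M\Psi-\Psi_d)+P_{H_\T}\Lambda(I_\M\Theta)D^2I_\M\Psi .$$
This map is continuous and compact. Since $I_\M J=1$, a fixed point $X$ yields the discrete solution $(I_\M X,\U(\Pi_0I_\M\theta_1))$. The map $\K$ is given by the same formulas with $T$ and $P_H$ in place of $T_\M$ and $P_{H_\T}$, and with $J$, $I_\M$ and $\Pi_0$ omitted. By Lemma \ref{lem:Q}, identity \eqref{PH} and the compactness of $\sS$,
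\begin{equation}\label{A2}
\sup_{\|q\|_{L^1}\le1}\tn{T_\M q-Tq}\to0\quad\text{and}\quad P_{H_\T}\to P_H\text{ strongly}\qquad\text{as }h\to0 .
\end{equation}

\smallskip\noindent{\bf Step 3 (homotopy).} Suppose that $X_n=t_n\K_{\T_n}(X_n)+(1-t_n)\K(X_n)$ with $X_n\in\partial\mathcal B$, $t_n\in[0,1]$ and $h_n\to0$. By \eqref{A2} and \eqref{Jinf}, $\Psi_n=Tq_n+o(1)$ with $(q_n)$ bounded in $L^1$. Along a subsequence, therefore, $\Psi_n\to\Psi$ strongly in $V^2$, while $\Theta_n\to\Theta$ weakly in $V^2$ and uniformly.

It follows that $\tn{I_\M\Psi_n-\Psi}\to0$ and $\|I_\M\Theta_n-\Theta\|_{L^\infty}\to0$. The formulas of Step 2, with \eqref{A2} and \eqref{Jinf}, show that both $\K_{\T_n}(X_n)$ and $\K(X_n)$ converge strongly to $\K(X)$, where $X=(\Psi,\Theta)$. Thus $X_n\to X=\K(X)\in\partial\mathcal B$, which contradicts the choice of $\mathcal B$.

Hence, for small $h$, the map $1-\K_\T$ has degree $\pm1$ on $\mathcal B$, and $\K_\T$ has a fixed point there. The associated discrete solution satisfies
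$$e\lesssim r+\tn{(1-I_\M)\bar X}+\|(1-\Pi_0)\bar\theta_1\| .$$
Choose first $r$ and then $h$ small.
\end{proof}

\end{document}
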